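# Friend-or-Foe Q-learning Without Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper extends the convergence theorem for friend-or-foe Q-learning from discounted payoffs to long-run average payoffs. The extension holds in every finite Markov game, with no recurrence assumption and with the original conditions on learning rates. A model-free variant learns the undiscounted values at the optimal rate $N^{-1/2+o(1)}$ from $N$ samples of each state and joint action.

## 1. Introduction

An agent that learns among other agents needs some assumption about their aims. Friend-or-foe Q-learning (FFQ; Littman, 2001) labels each of them as a helper or an adversary. Littman proved that FFQ always converges, and that suitable labels give Nash values in games with an adversarial or a coordination equilibrium. Both claims require a discount factor $\gamma<1$, because they rest on a contraction argument (Littman & Szepesvári, 1996). This paper removes that requirement.

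Later work on games has sharpened sample complexity (Zhang et al., 2023) and regret (Liu et al., 2026), with bounds that grow with the horizon. Work on undiscounted payoffs has mostly restricted the transitions. For one agent, Abounadi et al. (2001) proved convergence of average-reward Q-learning in unichain problems, and Wan et al. (2024) in weakly communicating ones. Optimal model-free sample bounds are now known for the latter class (arXiv:2612.20059). Jin et al. (2024) let the discount factor rise during learning, under a mixing assumption. Zurek and Chen (2024) treated arbitrary single-agent problems by estimating a model. For zero-sum games, Yu (2014) proved convergence under shortest-path conditions, while Wei et al. (2017) and Cravic et al. (2023) bounded regret under communication assumptions.

Every finite zero-sum Markov game has an undiscounted value (Mertens & Neyman, 1981). In general, that value depends on the state, optimal strategies may not exist, and the usual average-reward optimality equation may have no solution. I know of no earlier Q-learning theorem that covers all such games.

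This paper proves that FFQ learns these values if $\gamma$ rises to 1 during learning. It gives a necessary and sufficient condition on how fast $\gamma$ may rise (Theorem 4) and identifies the limits as Nash values (Theorem 6). A constant $\gamma$ recovers Littman's theorems. Combining several runs gives the optimal convergence exponent (Theorem 7) and lets a learner that sees all payoffs do without labels (Corollary 8).

### 1.1 Definitions

A Markov game has $n$ players, a set $S$ of $d$ states, and finite action sets. An *entry* $x=(s,a_1,\dots,a_n)$ is a state with a joint action, and a *table* assigns a number to each entry. Entry $x$ leads to state $s'$ with probability $T(x,s')$ and pays player $i$ a mean amount $R_i(x)$. All payoffs lie in $[0,1]$. For $v:S\to\mathbb R$, write $Tv$ for the table $\sum_{s'}T(x,s')v(s')$. Norms are maximum norms.

Fix one player as the learner and drop its index. Its *team* consists of itself and its friends and has joint action set $X$. Its foes have joint action set $Y$, a singleton if there are no foes. FFQ evaluates states by

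$$(FQ)(s)=\max_{\pi\in\Pi(X)}\ \min_{b\in Y}\ \sum_{a\in X}\pi(a)\,Q(s,a,b),$$

where $\Pi(X)$ is the set of distributions on $X$. *Friend-Q* labels all other players friends, and *Foe-Q* labels them all foes. For constants $\kappa\ge0$ and $c$,

$$Q\le Q'\ \Rightarrow\ FQ\le FQ',\qquad F(\kappa Q+c)=\kappa FQ+c. \tag{1}$$

It follows that $FQ-FQ'\le\max_x(Q-Q')(x)$.

### 1.2 Markov Games Without Discounting

Write $\lambda=1-\gamma$. For $0<\lambda\le1$, let $q_\lambda$ and $v_\lambda$ be the unique solution of

$$q_\lambda=\lambda R+(1-\lambda)Tv_\lambda,\qquad v_\lambda=Fq_\lambda. \tag{2}$$

These are the usual FFQ values multiplied by $\lambda$, so they lie in $[0,1]$.

A *strategy* may depend on all past states and joint actions. Given a start state, a strategy profile $\sigma$ generates entries $x_0,x_1,\dots$ and is worth

$$U_\lambda(\sigma)=E\sum_{t\ge0}\lambda(1-\lambda)^tR(x_t)\quad(\lambda>0),\qquad U_0(\sigma)=E\,\liminf_{h\to\infty}\frac1h\sum_{t<h}R(x_t).$$

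Two classical results are needed.

**Fact I** (Bewley & Kohlberg, 1976). There are an integer $M\ge1$, a constant $C\ge1$, and tables $\theta_j$ with $\|\theta_j\|\le C^{j+1}$ such that $q_\lambda=\sum_{j\ge0}\theta_j\lambda^{j/M}$ for all small $\lambda>0$. If there are no foes, $M=1$ works (Blackwell, 1962).

The expansion is usually stated for $v_\lambda$, and Equation 2 transfers it to $q_\lambda$. Define $q_0=\theta_0$ and $v_0=Fq_0$.

**Fact II** (Shapley, 1953, for $\lambda>0$; Mertens & Neyman, 1981, for $\lambda=0$). For every $\delta>0$, the team, acting as one player, has a strategy that guarantees $U_\lambda\ge v_\lambda-\delta$. The foes, acting as one player, have a strategy that guarantees $U_\lambda\le v_\lambda+\delta$.

Say that $\sigma$ *fits* a player's labels within $\eta$ if two things hold from every state. No joint deviation of that player's team raises its payoff by more than $\eta$, and no joint deviation of its foes lowers its payoff by more than $\eta$.

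**Condition A:** For each $\eta>0$, some profile fits every player's all-foe labels within $\eta$.

**Condition B:** For each $\eta>0$, some profile fits every player's all-friend labels within $\eta$.

With $\eta=0$, these profiles are Littman's adversarial and coordination equilibria. The slack is needed because undiscounted games can lack exact equilibria. In both conditions the profiles are $\eta$-Nash equilibria. A *Nash value* will mean a limit of payoffs of $\eta$-Nash equilibria as $\eta\to0$.

## 2. Discounted FFQ

This section recalls the original rule and develops a substitute for its contraction argument. At time $t$, each entry has a learning rate $\alpha_t(x)\in[0,1]$, which is zero if the entry is not updated. Given a payoff $r$ and next state $s'$ sampled at $x$, FFQ sets

$$Q_{t+1}(x)=(1-\alpha_t(x))Q_t(x)+\alpha_t(x)\big(r+\gamma\,(FQ_t)(s')\big). \tag{3}$$

Conditional on the past and the current learning rates, $r$ has mean $R(x)$ and $s'$ has distribution $T(x,\cdot)$. The *standard conditions* are that, with probability one, $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$ for every $x$. Behavior and the order of updates are otherwise arbitrary. As in the discounted theory, games with absorbing states need repeated trials or a simulator to meet these conditions.

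The contraction argument turns a sampling error $\varepsilon$ into an error $\varepsilon/\lambda$ in $q_\lambda$, which is useless as $\lambda\to0$. Two observations replace it. The first, familiar from the work of Mertens and Neyman (1981), is that the target travels only a finite distance.

**Proposition 1** *If $\lambda_0\ge\lambda_1\ge\cdots$ lie in $(0,1]$, then $\sum_t\|q_{\lambda_{t+1}}-q_{\lambda_t}\|<\infty$.*

**Proof:** By Fact I, each entry of $q_\lambda$ is analytic in $\lambda^{1/M}$ at 0, and hence monotone on some interval $[0,\delta]$. Subtracting two instances of Equation 2 gives $\lambda\|q_\lambda-q_{\lambda'}\|\le|\lambda-\lambda'|$, so each entry is Lipschitz on $[\delta,1]$. Each entry therefore has bounded variation. ■

The second observation concerns *relative* errors in transition probabilities. Solan (2003) showed that a fixed relative perturbation of size $\varepsilon$ moves the value by $O(d\varepsilon)$, whatever the discount. A learner faces a perturbation that changes at every step. The next proposition bends the values slightly, in a way that absorbs all such perturbations at once. The use of convex kinks is borrowed from proofs of the martingale upcrossing inequality.

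Fix $0<\varepsilon\le1/(4d)$. For $v\in[0,1]^S$, let $y_1\le\dots\le y_d$ be its sorted coordinates, let $z_j=(y_j+y_{j+1})/2$, and define

$$\psi_v(y)=y-5d\varepsilon+4\varepsilon\sum_{j=1}^{d-1}(y-z_j)^+.$$

This function is convex, with slopes between 1 and 2. It acts on vectors and tables coordinatewise.

**Proposition 2** *For $v,v'\in[0,1]^S$:*

*(a) $y-5d\varepsilon\le\psi_v(y)\le y-\varepsilon$ for $y\in[0,1]$, and $\|\psi_v(v)-\psi_{v'}(v')\|\le3\|v-v'\|$.*

*(b) $F\psi_v(Q)\ge\psi_v(FQ)$ for every table $Q$.*

*(c) If distributions $\mu,\hat\mu$ on $S$ satisfy $|\hat\mu(s)-\mu(s)|\le\varepsilon\mu(s)$ for all $s$, then $\hat\mu\cdot\psi_v(v)\ge\psi_v(\mu\cdot v)$.*

**Proof:** The first claim in (a) is immediate. The second holds because each midpoint moves by at most $\|v-v'\|$ and $4d\varepsilon\le1$.

For (b), fix $s$, bound $\psi_v$ below by a supporting line at $(FQ)(s)$, and apply Equation 1.

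For (c), number the states in the sorted order. Let $P_j$ and $\hat P_j$ be the masses that $\mu$ and $\hat\mu$ give to states $j+1,\dots,d$. Put $\beta_j=\min(P_j,1-P_j)$ and $\Delta=\sum_j\beta_j(y_{j+1}-y_j)$. Applying the hypothesis to a set and to its complement gives $|\hat P_j-P_j|\le\varepsilon\beta_j$. Summation by parts then yields

$$(\hat\mu-\mu)\cdot\psi_v(v)=\sum_j(\hat P_j-P_j)\big(\psi_v(y_{j+1})-\psi_v(y_j)\big)\ge-2\varepsilon\Delta.$$

Next let $Z=v(s)-z_j$, with $s$ drawn from $\mu$. Then

$$EZ^+-(EZ)^+=\min(EZ^+,EZ^-)\ge\beta_j(y_{j+1}-y_j)/2.$$

Multiplying by $4\varepsilon$ and summing over $j$ gives $\mu\cdot\psi_v(v)-\psi_v(\mu\cdot v)\ge2\varepsilon\Delta$. Adding the two bounds proves (c). ■

## 3. Undiscounted FFQ

Let $\lambda_0\ge\lambda_1\ge\cdots$ lie in $(0,1]$ and have limit $\lambda\ge0$. The new rule is Equation 3, rescaled and with a moving discount:

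$$Q_{t+1}(x)=(1-\alpha_t(x))Q_t(x)+\alpha_t(x)\big(\lambda_tr+(1-\lambda_t)(FQ_t)(s')\big). \tag{4}$$

Call a time interval a *sweep* if, for every $x$, the product of $1-\alpha_t(x)$ over the interval is at most $1/2$. Set $t_0=0$, and let $[t_k,t_{k+1})$ be the shortest sweep starting at $t_k$. Under the standard conditions all these times are finite.

**Condition C:** $\sum_k\lambda_{t_k}=\infty$.

The learner can count its own sweeps. Thus, knowing nothing about the game, it can satisfy Condition C with $\lambda=0$ by using $\lambda_t=1/(k+1)$ on $[t_k,t_{k+1})$.

Following Tsitsiklis (1994), the analysis uses running averages that the learner never computes. Start from $\hat R_0=R$ and $\hat T_0=T$, and with $\alpha=\alpha_t(x)$ set

$$\hat R_{t+1}(x)=(1-\alpha)\hat R_t(x)+\alpha r,\qquad \hat T_{t+1}(x,\cdot)=(1-\alpha)\hat T_t(x,\cdot)+\alpha\mathbf 1_{s'}.$$

Let $\varepsilon_t$ be the least number such that $|\hat R_t-R|\le\varepsilon_t$ and $|\hat T_t-T|\le\varepsilon_tT$ in every coordinate. It is finite because impossible transitions are never sampled.

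**Theorem 3** *Suppose $\varepsilon_u\le\varepsilon$ for $\tau\le u\le t$, where $0<\varepsilon\le1/(4d)$. Let $\tau=u_0<\dots<u_k\le t$, with each $[u_{j-1},u_j)$ a sweep. Then*

$$\|Q_t-q_{\lambda_t}\|\le6d\varepsilon+\|Q_\tau-q_{\lambda_\tau}\|\prod_{j=1}^k\Big(1-\frac{\lambda_{u_j}}2\Big)+\sum_{u=\tau}^{t-1}b_u,$$

*where $b_u=3(\lambda_u-\lambda_{u+1})+3\|q_{\lambda_{u+1}}-q_{\lambda_u}\|$.*

The sampling term $6d\varepsilon$ does not involve the discount.

**Proof:** Write $\psi_u$ for the function built from $v_{\lambda_u}$, and define

$$w_u=\psi_u(v_{\lambda_u}),\qquad L_u=\lambda_u\hat R_u+(1-\lambda_u)\hat T_uw_u.$$

Proposition 2(a) gives $\hat R_u\ge\psi_u(R)$, and 2(c) gives $\hat T_uw_u\ge\psi_u(Tv_{\lambda_u})$. Convexity and Equation 2 imply $L_u\ge\psi_u(q_{\lambda_u})$. In the other direction, $\hat T_uw_u\le\hat T_uv_{\lambda_u}-\varepsilon\le Tv_{\lambda_u}$. With 2(a) and 2(b), these bounds give

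$$FL_u\ge w_u,\qquad q_{\lambda_u}-5d\varepsilon\le L_u\le q_{\lambda_u}+\varepsilon. \tag{5}$$

Consider one update, with $\alpha=\alpha_u(x)$. The table $L'=\lambda_u\hat R_{u+1}+(1-\lambda_u)\hat T_{u+1}w_u$ satisfies

$$L'(x)=(1-\alpha)L_u(x)+\alpha\big(\lambda_ur+(1-\lambda_u)w_u(s')\big).$$

Moreover,

$$L_{u+1}-L'=(\lambda_{u+1}-\lambda_u)(\hat R_{u+1}-\hat T_{u+1}w_u)+(1-\lambda_{u+1})\hat T_{u+1}(w_{u+1}-w_u).$$

This difference has norm at most $b_u$, by Proposition 2(a) and $-5/4\le w_u\le1$.

Let $D_u=L_u-Q_u$. By Equation 5, $w_u-FQ_u\le FL_u-FQ_u\le\max D_u$. Subtracting Equation 4 therefore gives

$$D_{u+1}(x)\le(1-\alpha)D_u(x)+\alpha(1-\lambda_u)\max D_u+b_u.$$

The table $G_u=D_u-\sum_{i=\tau}^{u-1}b_i$ satisfies the same inequality without $b_u$. Hence $g_u=\max(0,\max G_u)$ is nonincreasing. During sweep $j$, put $g=g_{u_{j-1}}$ and $\ell=\lambda_{u_j}$. Then

$$G_{u+1}(x)-(1-\ell)g\le(1-\alpha)\big(G_u(x)-(1-\ell)g\big).$$

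Iterating over the sweep gives $g_{u_j}\le(1-\ell)g+\ell g/2=(1-\ell/2)g$.

Equation 5 gives $g_\tau\le\|Q_\tau-q_{\lambda_\tau}\|+\varepsilon$ and $q_{\lambda_t}-Q_t\le5d\varepsilon+g_t+\sum_ub_u$. This proves the bound for $q_{\lambda_t}-Q_t$.

The argument used no property of $F$ beyond Equation 1. The operator $Q\mapsto1-F(1-Q)$ also satisfies Equation 1. Applying the argument to it, with tables $1-Q_u$ and payoffs $1-r$, bounds $Q_t-q_{\lambda_t}$. ■

**Theorem 4** *Under the standard conditions and Condition C, $Q_t\to q_\lambda$ with probability one. This holds for every finite Markov game, all labels, every initial table, and every limit $\lambda\in[0,1]$.*

*Conversely, fix learning rates satisfying the standard conditions and a nonincreasing sequence $\lambda_t\in(0,1)$ that violates Condition C. Then there is a game with the same number of entries in which Friend-Q, started from $Q_0=1$, does not converge to $q_\lambda$.*

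**Proof:** Let $W_t$ be a coordinate of $\hat R_t-R$ or $\hat T_t-T$ belonging to entry $x$. Then

$$E[W_{t+1}^2\mid\text{past}]\le W_t^2-\alpha_t(x)W_t^2+\alpha_t(x)^2.$$

Because the last terms are summable, the theorem of Robbins and Siegmund (1971) shows that $W_t^2$ converges and $\sum_t\alpha_t(x)W_t^2<\infty$, with probability one. Thus $W_t\to0$, and so $\varepsilon_t\to0$.

Given a small $\varepsilon>0$, use Proposition 1 to choose $\tau=t_k$ so late that $\sum_{u\ge\tau}b_u\le\varepsilon$ and $\varepsilon_u\le\varepsilon$ for all $u\ge\tau$. Condition C sends the product in Theorem 3 to zero. Therefore $\limsup_t\|Q_t-q_{\lambda_t}\|\le(6d+1)\varepsilon$. Since $\varepsilon$ is arbitrary and $q_{\lambda_t}\to q_\lambda$, the first claim follows.

For the converse, take one state and zero payoffs, so that $q_\lambda=0$. The sequence $V_t=\max_xQ_t(x)$ is nonincreasing, and $V_{t+1}\ge(1-\lambda_t)V_t$. Define $h_0(x)=0$ and $h_{t+1}(x)=(1-\alpha_t(x))h_t(x)+\alpha_t(x)\lambda_t$. By induction, $Q_t(x)\ge(1-h_t(x))V_t$.

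Put $\ell_k=\lambda_{t_k}$ and $H_k=\max_xh_{t_k}(x)<1$. Since $H_{k+1}\le H_k/2+\ell_k$, both sequences are summable. At time $t=t_{k+1}-1$ the sweep is unfinished, so some $x$ has $\rho=\prod_{t_k\le u<t}(1-\alpha_u(x))>1/2$. For this entry,

$$V_t\ge Q_t(x)\ge\rho(1-H_k)V_{t_k}+(1-\rho)(1-\ell_k)V_t.$$

Rearranging gives $V_t\ge(1-H_k)V_{t_k}/(1+\ell_k)$, and one more step gives

$$V_{t_{k+1}}\ge(1-H_k)(1-\ell_k)^2V_{t_k}.$$

The infinite product of these factors is positive, so $V_t$ does not tend to 0. ■

If all entries are updated together, the original rule can be run unchanged.

**Corollary 5** *Run Equation 3 with $\gamma=1$ and a common learning rate $\alpha_t$ for all entries, under the standard conditions. In every game, $Q_t/\sum_{u<t}\alpha_u\to q_0$ with probability one.*

**Proof:** Let $c_t=1+\sum_{u<t}\alpha_u$. By Equation 1, $Q_t/c_t$ follows Equation 4 with $\lambda_t=1/(c_t+1)$ and learning rate $\alpha'_t=\alpha_t(c_t+1)/c_{t+1}$. Here $\alpha_t\le\alpha_t'\le\min(1,2\alpha_t)$, so the standard conditions persist. Before the last step of a shortest sweep, its rates sum to less than $\ln2$. Each such sweep therefore adds less than 2 to $c_t$, and $\lambda_{t_k}\ge1/(2k+2)$. Theorem 4 applies. ■

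The limits keep their meaning as equilibrium payoffs, including under mixed labels.

**Theorem 6** *Assume the standard conditions and Condition C. If $\sigma$ fits the learner's labels within $\eta\ge0$, then with probability one $\lim_tFQ_t$ is within $\eta$ of $U_\lambda(\sigma)$ at every state. In particular, Foe-Q learns a Nash value under Condition A, and Friend-Q learns one under Condition B, with or without discounting.*

**Proof:** The limit is $v_\lambda$ by Theorem 4. Fix a start state and $\delta>0$. By Fact II, the team has a possibly correlated strategy that earns at least $v_\lambda-\delta$ against the foes' part of $\sigma$. Drawing its random choices in advance expresses it as a mixture of deterministic strategies. Since $U_\lambda$ is an expectation, one of these does at least as well.

The team's members can carry out a deterministic strategy separately, so it is a permitted joint deviation. Hence $U_\lambda(\sigma)+\eta\ge v_\lambda-\delta$. The same reasoning for the foes gives $U_\lambda(\sigma)-\eta\le v_\lambda+\delta$. Let $\delta\to0$. ■

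### 3.1 The Optimal Rate

The bias $q_\lambda-q_0$ can be of order $\lambda^{1/M}$ with $M$ large, so Equation 4 can be slow. Richardson's classical idea of extrapolation removes this bias. Tang et al. (2021) earlier used expansions in the discount factor for single-agent learning.

A *pass* is a stretch of experience that ends as soon as every entry has been tried. Only the first sample of each entry in a pass is used. Let $M_m$ be the largest factorial not exceeding $\log_2m$. *Extrapolated FFQ* works in phases $m=2,3,\dots$:

1. For $j=1,\dots,m$ in turn, start from the zero table and run Equation 4 for $2^{m+1}m^{3M_m+1}$ passes. Use the constant learning rate $2^{-m}$ and the constant $\lambda^{(j)}=(j^2/m^3)^{M_m}$. Call the result $Q^{(j)}$.
2. Replace the current estimate by

$$\bar Q=\sum_{j=1}^mc_jQ^{(j)},\qquad c_j=2(-1)^{j-1}\binom{2m}{m+j}\Big/\binom{2m}{m}.$$

The sum can be accumulated as the runs finish. The learner stores three tables, one flag per entry, and a few counters.

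**Theorem 7** *Suppose every entry is tried infinitely often. In every game, with probability one, the estimate after $N$ passes satisfies*

$$\|\bar Q-q_0\|\le N^{-1/2}(\log N)^{O(\log\log N)}.$$

*If $M_m$ is instead held at a value $M$ valid in Fact I, the error is $O(N^{-1/2}(\log N)^{(3M+5)/2})$. For Friend-Q this gives $O(N^{-1/2}\log^4N)$.*

**Proof:** First consider sampling error. Restart $\hat R$ and $\hat T$ at $R$ and $T$ in each run, and put $\alpha=2^{-m}$. After any given number of updates of an entry, each of its coordinates in $\hat R-R$ and $\hat T-T$ is a weighted sum of martingale differences bounded by 1. The squared weights sum to at most $\sum_{i\ge0}\alpha^2(1-\alpha)^{2i}\le\alpha$. By Azuma's inequality, such a coordinate exceeds $2\sqrt{m\alpha}$ in magnitude with probability at most $2e^{-2m}$.

Phase $m$ involves $2^{m+o(m)}$ such events. Let $p$ be the least positive transition probability. By the Borel–Cantelli lemma, $\varepsilon_t\le2\sqrt{m\alpha}/p$ throughout every sufficiently late phase.

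Each block of $2^m$ passes is a sweep, and $\lambda^{(j)}\ge m^{-3M_m}$. Theorem 3, with all $b_u=0$, gives

$$\|Q^{(j)}-q_{\lambda^{(j)}}\|\le\frac{12d}{p}\sqrt{m2^{-m}}+e^{-m}.$$

Since $|c_j|\le2$, these errors contribute $O(m^{3/2}2^{-m/2})$ to $\bar Q$.

Next consider bias. The finite difference $\sum_{j=-m}^m(-1)^j\binom{2m}{m+j}f(j)$ vanishes for every polynomial $f$ of degree below $2m$. Therefore

$$\sum_{j=1}^mc_j=1,\qquad\sum_{j=1}^mc_jj^{2i}=0\quad(1\le i<m).$$

For large $m$, $M$ divides $M_m$. Fact I then expresses $q_{\lambda^{(j)}}$ as a power series in $j^2/m^3\le1/m$. Its coefficients do not depend on $j$, its constant term is $q_0$, and its $i$th coefficient has norm at most $C^{i+1}$. The weights cancel degrees 1 through $m-1$, leaving

$$\Big\|\sum_jc_jq_{\lambda^{(j)}}-q_0\Big\|\le2m\sum_{i\ge m}C^{i+1}m^{-i}=o(2^{-m}).$$

While the estimate from phase $m$ is in use,

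$$2^m\le N\le2^{m+3}(m+1)^{3M_{m+1}+2}.$$

Its error is thus $O(N^{-1/2}(m+1)^{(3M_{m+1}+5)/2})$ with $m\le\log_2N$. Both claims follow. ■

No learner can improve the exponent $1/2$. Suppose the first transition leads with unknown probability to permanent payoff 1, and otherwise to permanent payoff 0. The value is then the bias of a coin, and $N$ passes may supply only $N$ flips.

The rate also allows the learner to choose its own labels.

**Corollary 8** *A learner that observes every player's payoff, and tries every entry infinitely often, needs no labels. It can produce estimates that converge with probability one in every game, and converge to a Nash value whenever Condition A or Condition B holds.*

**Proof:** Let $f_i$ be player $i$'s Friend-Q value, let $\bar f=\frac1n\sum_if_i$, and let $f$ be the Friend-Q value for the payoff $\frac1n\sum_iR_i$. Some deterministic stationary profile attains $f$ from every state (Blackwell, 1962). Time averages converge under this profile, so the players' payoffs average to $f$. Since player $i$ receives at most $f_i$, it follows that $f\le\bar f$. Equality makes the profile a coordination equilibrium. Conversely, Condition B gives $f\ge\bar f$, because $\liminf$ is superadditive. Thus Condition B holds exactly when $f=\bar f$.

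Use extrapolated FFQ to estimate $f$, every $f_i$, and the learner's Foe-Q value. For a discounted target, use its $\lambda$ in every run. After phase $m$, report the learner's Friend-Q value if the estimate of $\|f-\bar f\|$ is at most $1/m$, and its Foe-Q value otherwise. The errors are $o(1/m)$, so the choice settles on "friend" exactly when Condition B holds. Theorem 6 identifies the limit. ■

## 4. Examples

This section considers two constant-sum games with absorbing states. By Fact II, both satisfy Condition A.

The first is the Big Match (Blackwell & Ferguson, 1968). The learner guesses the foe's bit in each round and earns 1 when correct. Once it guesses "one", that round's payoff is repeated forever. The undiscounted value is $1/2$, although no strategy guarantees that much and no stationary policy guarantees more than 0. The game is not communicating, and its values differ between states. Theorem 4 shows that Foe-Q still learns the value $1/2$.

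The second game, due to Kohlberg (1974), shows why extrapolation is needed. The learner and the foe choose $a,b\in\{1,\dots,k\}$, where $k\ge2$. If $a=b$, the learner receives 1 from this round on. If $a>b$, it receives 0 from this round on. If $a<b$, it receives 0 and the round is replayed.

Suppose a replay is worth $w\in[0,1)$. The mixtures proportional to $(1-w)^{a-1}$ and $(1-w)^{k-b}$ make both players indifferent, so the one-stage value is

$$f(w)=\frac1{1+(1-w)+\dots+(1-w)^{k-1}}.$$

Solving $v=f((1-\lambda)v)$ gives $v_\lambda=(1-\lambda^{1/k})/(1-\lambda)$ and $v_0=1$.

Run Equation 4 from the zero table, with any learning rates and discounts. Entries with $a>b$ stay at 0, and no entry exceeds 1. Since $f(w)\ge w$, induction shows that the replay entries at time $t$ are at most $w_t$, where $w_0=0$ and $w_{t+1}=f(w_t)$. For $t\ge1$, the gap $\delta_t=1-w_t$ lies in $(0,1-1/k]$ and satisfies

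$$\delta_{t+1}=\frac{\delta_t-\delta_t^k}{1-\delta_t^k}\ge\delta_t\big(1-\delta_t^{k-1}\big).$$

Thus $\delta_t^{-(k-1)}$ grows by at most a constant per step, and the error is $\Omega(t^{-1/(k-1)})$. This is so even if every step is a full pass. On the same experience, extrapolated FFQ has error at most $t^{-1/2+o(1)}$ for every $k$.

## 5. Discussion

There are other routes to undiscounted values, and comparing them shows what the theorems add.

**fixed discount near one:** This leaves a bias. In the second example, accuracy $\eta$ requires $\lambda$ of order $\eta^k$.

**slowly rising discount:** Finite-time discounted bounds, together with Fact I, give convergence if $\lambda_t$ falls slowly compared with the sampling error. Theorem 4 needs no such comparison. Its only limit on the schedule is Condition C, which is necessary even in a game without noise.

**estimated model:** By Solan's theorem, solving the empirical game also gives the exponent $1/2$. That approach stores the transition function and calls an undiscounted game solver. Theorem 7 uses only FFQ updates and a weighted sum.

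The constants in Theorem 7 depend on the game, through $p$, $M$ and the expansion in Fact I. Some such dependence is unavoidable. A state with payoff 0 that leaks with probability $p$ to permanent payoff 1 has value 1, yet it takes about $1/p$ samples to notice the leak.

## 6. Conclusions

The convergence and Nash-value guarantees of FFQ do not depend on discounting. They hold for long-run average payoffs in every finite game, under the same conditions on learning rates, and extrapolation attains the best possible convergence exponent.

These results concern values. Littman's further guarantee for the greedy Foe-Q policy cannot extend as stated, because no stationary policy is adequate in the Big Match. Learning the necessary history-dependent strategies without a model is not addressed here. Neither is finding Nash values in games that no assignment of labels fits.
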